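# A Sharp Collusion Threshold for Hiding Popularity in Task Push

Claude

*Autonomous unpublished manuscript*

**Abstract**—A task push platform learns the popularity of $M$ tasks over $T$ periods and may push at most $K$ tasks per period. Private bandit schemes usually protect one observation, which does not hide the popularity itself. We require pure $\epsilon$-differential privacy for a requester's entire record, against any coalition of at most $\gamma K$ other requesters who pool their own pushes and payments. For fixed $\epsilon,\gamma>0$ and $M\ge 3K$, we prove that the minimax regret has a sharp threshold at $\gamma=1-e^{-\epsilon}$. Above it, the regret is $\Theta(KT)$. Below it, the regret is $\min\{KT,\,T+\sqrt{MKT}\}$ up to factors polylogarithmic in $M$. The main tool is a capacity guard, which enforces a hard capacity over many adaptive reallocations while paying for collusion only once. The scheme that attains this rate for all horizons takes bids at face value. A second scheme is truthful over the whole horizon, for every realization, and attains the rate when $T\ge MK^2$.

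**Index Terms**—Task push, Combinatorial multi-armed bandit, Joint differential privacy, Collusion, Incentive mechanism.

## 1 Introduction

In spatial crowdsourcing, requesters compete for a limited number of chances to have their tasks pushed to workers. The platform must learn which tasks workers like. This knowledge is commercially sensitive. A delivery firm, for example, does not want its rivals to know how readily drivers accept its orders.

Xu, Xiao, Wu, and Sun [1] asked for a scheme that learns popularity, elicits true valuations, and conceals each task's popularity from the other requesters. Their privacy theorem compares inputs that differ in one period. Popularity, however, affects every period. If a rival's task becomes popular, a marginal requester loses its slot and notices. To conceal popularity, one must protect a requester's whole record. This raises three challenges.

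First, capacity is a side channel. Being served certifies that not too many others are being served. Noisy prices do not remove this certificate, because the capacity must hold for every value of the noise.

Second, requesters can compare notes. One requester rarely notices that a slot has changed hands, but a large coalition usually does. We need to know exactly how large a coalition can be tolerated.

Third, learning repeats the leak. A bandit scheme reallocates its slots many times. Paying for each reallocation separately would shrink the tolerable coalition as the number of reallocations grows.

Earlier private bandit schemes protect one period or one arriving user [2]–[5]. Private allocation has been studied against all other participants together [6]–[9], against one at a time [10], and for one-shot requests [11], [12]. To our knowledge, these works determine neither the tolerable coalition size nor the regret of learning under it.

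In this paper, we determine both. For fixed $\epsilon,\gamma>0$ and $M\ge3K$, our contributions are as follows.

- **Impossibility above the threshold.** If $\gamma>1-e^{-\epsilon}$, every purely private scheme has worst-case regret $\Omega(KT)$.
- **Near-optimal learning below it.** If $\gamma<1-e^{-\epsilon}$ and bids equal valuations, a purely private scheme has regret $O(T\ln^3M+\sqrt{MKT\ln M})$. This is optimal up to logarithms, even if nobody colludes.
- **A general capacity guard.** Below the threshold, it converts a class of private plans that may overload the platform into purely private schemes that never do. The number of learning phases affects the number of idle slots but not the threshold.
- **Truthfulness.** Below the threshold, a purely private auction is truthful for every realization and has regret $O(T\ln^2M+(M\ln M)^{1/3}(KT)^{2/3})$. Its payments are covered by the privacy guarantee.

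The two regimes separate when $K\gg\ln^3M$ and $KT\gg M\ln M$.

Sec. 2 gives the model, Sec. 3 the schemes, and Sec. 4 the theorems. Secs. 5–7 contain related work, discussion, and the conclusion. The longer proofs are in the Appendix.

## 2 Model and Problem

### 2.1 System Overview

**Definition 1** (Tasks and records). Each task $a\in\mathcal M=\{1,\dots,M\}$ has its own requester, with valuation $\vartheta_a\in[0,1]$. Its *record* consists of a bid $b_a\in[0,1]$ and outcomes $U_a^1,\dots,U_a^T\in[0,1]$. Here $U_a^t$ is the fraction of workers who would accept the task if it were pushed in period $t$.

**Definition 2** (Scheme). The platform receives the bids once. In period $t$, it pushes a set $\mathcal M^t$ and observes $U_a^t$ for $a\in\mathcal M^t$. It charges each such requester $p_a^tU_a^t$. The constraint $|\mathcal M^t|\le K$ must hold with probability one.

We assume $M\ge3K$ throughout.

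### 2.2 Security Model

The platform is trusted with the records. The *view* of a coalition $C\subseteq\mathcal M$ lists the periods in which each member is pushed and the payments of each member.

**Definition 3** (Coalition privacy). A scheme is $(\epsilon,\delta,\gamma)$-*private* if

$$\Pr_x[\mathrm{view}_C\in O]\le e^{\epsilon}\Pr_{x'}[\mathrm{view}_C\in O]+\delta$$

for all events $O$, all coalitions with $|C|\le\max\{1,\gamma K\}$, and all inputs $x,x'$ that differ only in the record of one requester $i\notin C$. The case $\delta=0$ is called *pure*.

Records are arbitrary in this definition. Coalitions of size one give marginal differential privacy [10]. Unrestricted coalitions give joint differential privacy [6].

### 2.3 Problem Formulation

For the regret analysis, outcomes are independent with unknown means $\mathbb E U_a^t=\mu_a$, and $b_a=\vartheta_a$. Put $\theta_a=\vartheta_a\mu_a$, and let $\mathcal M^*$ contain the $K$ tasks with the largest $\theta_a$. The regret is

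$$Rgt=T\sum_{a\in\mathcal M^*}\theta_a-\mathbb E\sum_{t=1}^T\sum_{a\in\mathcal M^t}\theta_a .$$

Let $Rgt^*(\epsilon,\delta,\gamma)$ be the infimum of the worst-case regret over all $(\epsilon,\delta,\gamma)$-private schemes.

**Definition 4** (Truthfulness and individual rationality). Requester $a$ has utility $\sum_{t:\,a\in\mathcal M^t}(\vartheta_a-p_a^t)U_a^t$. A scheme is *truthful* if $b_a=\vartheta_a$ maximizes this utility for all other bids, all outcomes, and all coin tosses. It is *individually rational* if $0\le p_a^t\le b_a$ always holds.

All hidden constants depend only on $\epsilon$ and $\gamma$.

**TABLE 1: Major notations**

| Variable | Description |
|---|---|
| $t,\ r,\ j$ | indexes of period, round, and phase |
| $X_r,\ E_r$ | explorers and candidates of round $r$ |
| $L_r,\ B_r$ | random list of round $r$; tasks barred in round $r$ |
| $Z,\ Q$ | random safety margin; its maximum value |
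| $\Lambda$ | error bound of the private counters |

## 3 Scheme Design

Each of our schemes has two parts. A *plan* proposes tasks using noisy counts and may propose too many. A *guard* then enforces the capacity.

In this section, $\gamma<1-e^{-\epsilon}$. Put

$$\epsilon_\gamma=\ln\frac1{1-\gamma}<\epsilon,\qquad \eta=\frac{\epsilon-\epsilon_\gamma}{5},\qquad \epsilon_1=\epsilon_\gamma+2\eta=\epsilon-3\eta .$$

Fix $\xi\in(0,1/8]$ so small that $\gamma+3\xi<1$ and

$$Y:=\ln\frac{1-2\xi}{1-\gamma-3\xi}\quad\text{satisfies}\quad\frac{1+4\xi}{1-\xi}\,Y\le\epsilon_\gamma+\eta. \tag{1}$$

Finally, let $\beta=\min\{\xi,\ \xi^2/(\epsilon e^\epsilon)\}$.

### 3.1 Plans and Private Counters

A plan divides time into at most $M^2$ *rounds*, which are grouped into at most $J$ consecutive *phases*. In round $r$, it proposes a set $X_r$ of *explorers* and a set $E_r$ of *candidates*. During the rounds, it reads only the outcomes of explorers. Its full run is therefore defined on every input, whatever the guard does.

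The plan produces a transcript $\omega$ of noisy messages, as in the billboard model of [7]. We require the following on all inputs.

- **(P1)** The transcript is $\eta$-differentially private under replacement of one record. It determines the rounds and phases.
- **(P2)** The transcript and the record of $a$ determine whether $a\in X_r$, whether $a\in E_r$, and what $a$ pays if pushed.
- **(P3)** Always $|X_r|\le\beta K$. Within a phase, the sets $E_r$ are totally ordered by inclusion.

Our messages come from the tree counter [13], [14]. Suppose each requester occupies at most one of $W\le M^3$ ordered positions, and put $\ell=\lceil\log_2W\rceil+1$. Add independent Laplace noise of scale $b=2\ell/\epsilon'$ to the count of every dyadic interval. The result is $\epsilon'$-differentially private.

The error $\nu$ of a prefix or suffix count is independent of the data. It is a sum of at most $\ell$ noise terms, so $\mathbb Ee^{\pm\nu/(2b)}\le(4/3)^\ell$. Hence, with probability at least $1-M^{-4}$, all these errors are at most $\Lambda=O(\ln^2M/\epsilon')$ in absolute value. We take $\Lambda\ge1$.

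### 3.2 The Capacity Guard

Put $Q=\lceil\max\{16/\eta,\ 9/\xi^2\}\,J\ln M\rceil$ and

$$\psi(z)=\min\bigl\{1,\ \max\{M^{-4},\ e^{\eta(z-K-1)}\}\bigr\}.$$

The function $\psi$ is nondecreasing, and

$$\psi(z)=1\ \ (z\ge K+1),\qquad \psi(z)=M^{-4}\ \ (z\le K-Q),\qquad \psi(z-2)\ge e^{-2\eta}\psi(z). \tag{2}$$

We add a dummy round $0$, in a phase of its own, with $E_0=\emptyset$.

**Algorithm 1: The Capacity Guard**

1. Draw $Z\in\{0,\dots,Q\}$ with $\Pr[Z=z]\propto e^{\epsilon_1z}$.
2. For each round $r\ge0$, draw an independent list $L_r$. It is empty with probability $1-M^{-4}$. It has length $k\ge1$ with probability $M^{-5}(1-1/M)^{k-1}$. Its entries are independent and uniform in $\mathcal M$.
3. In each round $r\ge1$:
   - Let $B_r$ be the union of $L_s\setminus E_s$ over all rounds $s$ of earlier phases. These tasks are *barred*.
   - Let $S_r=X_r\cup(E_r\setminus B_r)$.
   - With probability $\psi(|S_r|+Z)$, halt and push nothing further. Otherwise, push $S_r$ in every period of the round.

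The halting test is a one-sided form of the sparse vector technique [15]. By itself, it protects privacy except when $Z=0$. The lists, which are almost always empty, cover that remaining event.

A list bars only tasks that are *not* candidates in its round. This rule is what makes the threshold independent of the number of phases.

### 3.3 The Learning Plan

This plan combines a noisy bisection for the marginal value with successive acceptance and rejection of tasks [16].

Let $w_j=(3/4)^{j-1}$, and let $J$ be the first index with $w_J\le1/K$. Each counter has budget $\eta/(3J)$, so $\Lambda=O(\ln^3M)$. Put $K_0=K-2Q-10\Lambda$.

Every task is labeled *high*, *active*, or *low*. The plan also keeps an interval $[l,h]$, whose width in phase $j$ is $w_j$. Initially, all tasks are active and $[l,h]=[0,1]$.

**Algorithm 2: Phase $j$ of the Learning Plan**

1. Post a noisy count $\tilde N$ of high tasks. Post noisy prefix counts of active tasks, ordered by index.
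2. Put $m_j=\min\{\lfloor\beta K\rfloor,\max\{1,\lfloor K_0-\tilde N\rfloor\}\}$. Split $\mathcal M$ into $\lceil M/m_j\rceil$ intervals of at most $m_j$ indexes.
3. For each interval, run one round of $n_j=\lceil32w_j^{-2}\ln M\rceil$ periods.
   - The explorers are the active tasks of the interval.
   - The candidates are the high tasks and the active tasks of index at most $u$.
   - Here $u\in\{0,\dots,M\}$ is the largest value for which the posted counts estimate $|X_r\cup E_r|$ to be at most $K_0+6\Lambda$. If there is none, $u=0$.
4. For each active task, let $\hat\theta_a$ be $b_a$ times its mean outcome as an explorer in this phase.
5. Put $p=(l+h)/2$. Post a noisy count of the tasks that are high, or are active with $\hat\theta_a>p$. If it is at least $K_0$, set $l\leftarrow p-w_j/4$. Otherwise, set $h\leftarrow p+w_j/4$.
6. An active task becomes high if $\hat\theta_a>h+w_j/4$, and low if $\hat\theta_a<l-w_j/4$.

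The plan stops at time $T$. If time remains, the last round of phase $J$ is extended until $T$. There are no payments. Property (P1) follows by composition, and (P2) and (P3) hold by construction.

### 3.4 The Auction Plan

This plan separates exploration from selection, as in [17], [18]. It then runs a clock auction on private counts, following the idea of [7].

First, push every task $n=\lceil(KT/M)^{2/3}\ln^{1/3}M\rceil$ times, free of charge. This uses a fixed schedule of $n\lceil M/K\rceil$ periods, which needs no guard. Let $\hat\mu_a$ be the mean outcome of task $a$.

The clock has ticks $u=0,\dots,(K+1)M$. At tick $u$, task $a$ faces the price

$$P_a(u)=\frac1K\Bigl\lfloor\frac{u+a-1}{M}\Bigr\rfloor,$$

and it is *in* if $b_a\hat\mu_a\ge P_a(u)$. Each tick raises exactly one price. All tasks are in at the first tick, and none is in at the last.

One counter with budget $\eta$, applied to the exit ticks, estimates how many tasks are in at each tick. Here $\Lambda=O(\ln^2M)$. Let $u^*$ be the first tick whose estimate is at most $K-2Q-\Lambda$, or the last tick if there is none.

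The remaining time is a single round without explorers, so $J=1$. The candidates are the tasks that are in at $u^*$. A pushed task pays $p_a^t=P_a(u^*)/\hat\mu_a$, with $0/0=0$. Again, (P1)–(P3) hold.

**The two schemes.** The *learning scheme* and the *auction scheme* run the respective plans under the guard. Let $A$ be a sufficiently large constant. The learning scheme pushes nothing if $K<A\ln^3M$, and the auction scheme pushes nothing if $K<A\ln^2M$. In those cases, their guarantees below are trivial.

### 3.5 A Straightforward Example

Suppose that exactly $K$ tasks have popularity one and the rest have popularity zero. A good scheme serves almost all of the popular tasks.

Now give $s$ more tasks popularity one, where $s\ll K$. At least $s$ popular tasks must go unserved. A random coalition of $\gamma K$ popular tasks avoids them with probability about $(1-\gamma)^s$. Privacy requires the coalition's old view to keep probability about $e^{-\epsilon s}$. These two facts are compatible only if $1-\gamma\ge e^{-\epsilon}$.

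The next section makes this argument rigorous. It also shows that adaptive learning does not lower the threshold.

## 4 Performance Analysis

### 4.1 Security Analysis

To cover the event $Z=0$, the lists must free slots in every phase at once without touching the coalition. The following lemma bounds the cost per freed slot, measured in relative entropy. The bound does not depend on the number $m$ of phases.

**Lemma 1.** *Let $C\subseteq\mathcal M$ with $|C|\le c$. Let $\kappa>0$, $n>c+\kappa$, and $Y=\ln\frac{n}{n-c-\kappa}$. Let $E_0=\emptyset$. Let $E_1,\dots,E_m$ and $B_1\subseteq\dots\subseteq B_m$ be subsets of $\mathcal M$ with $|E_j\setminus B_j|\ge n$. Put $F_j=E_j\setminus(B_j\cup C)$.*

*Then there are numbers $\alpha_s\ge0$ and $\tilde\alpha_{s,a}\ge0$, for $0\le s<m$ and $a\in\mathcal M$, such that:*

*(a) $\tilde\alpha_{s,a}=0$ for $a\in C\setminus E_s$;*

*(b) $\sum_{s<j}\sum_{a\in F_j\setminus E_s}\tilde\alpha_{s,a}\ge1$ for $1\le j\le m$;*

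*(c) $\sum_{s,a}\bigl(\tilde\alpha_{s,a}\ln(\tilde\alpha_{s,a}/\alpha_s)-\tilde\alpha_{s,a}+\alpha_s\bigr)\le Y$, where the logarithmic term is zero if $\tilde\alpha_{s,a}=0$;*

*(d) $\sum_s\tilde\alpha_{s,a}\le Ye^Y/\kappa$ for every $a$.*

**Theorem 1.** *Let $\gamma<1-e^{-\epsilon}$, and let $K\ge A'Q$ for a sufficiently large constant $A'$. For every plan satisfying (P1)–(P3), the guard has the following properties.*

1. *It never pushes more than $K$ tasks in a period.*
2. *The resulting scheme is $(\epsilon,0,\gamma)$-private.*
3. *Given a run of the plan with $|X_r\cup E_r|\le K-2Q$ for all $r$, it pushes exactly $X_r\cup E_r$ in every round with probability at least $1-3M^{-2}$.*

*Proof Sketch:* Changing one record changes each load by at most one. Lowering $Z$ by one compensates for this, unless $Z=0$. We match a run with $Z=0$ to runs with $Z=Q$ and longer lists. By Lemma 1, suitable lists cost a factor of roughly $e^{-\epsilon_\gamma Q}$. The value $Z=Q$ is $e^{\epsilon_1Q}$ times likelier than $Z=0$, which pays for this factor. The Appendix proves both statements in full.

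### 4.2 Regret Analysis

**Theorem 2.** *If $\gamma<1-e^{-\epsilon}$, the learning scheme is $(\epsilon,0,\gamma)$-private. When bids equal valuations, its regret is $O(T\ln^3M+\sqrt{MKT\ln M})$.*

**Theorem 3.** *The following lower bounds hold for the worst-case regret.*

1. *Every scheme has regret at least $\frac1{32}\min\{KT,\sqrt{MKT}\}$.*
2. *Every $(\epsilon,0,\gamma)$-private scheme has regret at least $e^{-\epsilon}T/2$.*
3. *Let $\gamma>1-e^{-\epsilon}$. For sufficiently large $K$ and sufficiently small $\delta\ge0$, every $(\epsilon,\delta,\gamma)$-private scheme has regret $\Omega(T\min\{K,\ln(1/\delta)\})$, where $\ln(1/0)=\infty$.*

Both proofs are in the Appendix. Part 1 is the known nonprivate rate (see, e.g., [19]), and is included for completeness. Part 2 shows that regret sublinear in $T$ is incompatible with pure privacy of popularity. Together, these bounds give our main result.

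**Theorem 4** (Collusion threshold). *Fix $\epsilon,\gamma>0$, and let $M\ge3K$.*

1. *If $\gamma<1-e^{-\epsilon}$, then*
$$\Omega\bigl(\min\{KT,\ T+\sqrt{MKT}\}\bigr)\le Rgt^*(\epsilon,0,\gamma)\le O\bigl(T\ln^3M+\sqrt{MKT\ln M}\bigr).$$
2. *If $\gamma>1-e^{-\epsilon}$, then $Rgt^*(\epsilon,0,\gamma)=\Theta(KT)$.*
3. *If $\gamma>1-e^{-\epsilon}$, $K$ is sufficiently large, and $\delta>0$ is sufficiently small, then $Rgt^*(\epsilon,\delta,\gamma)$ equals $\min\{KT,\ T\ln(1/\delta)+\sqrt{MKT}\}$ up to a factor $O(\ln^3M)$.*

*Proof.* Pushing nothing is private and has regret at most $KT$. Part 1 follows from Theorems 2 and 3. Part 2 follows from Theorem 3(3) for large $K$, and from Theorem 3(2) for bounded $K$. The lower bound in Part 3 follows from Theorem 3(1) and 3(3).

For the upper bound in Part 3, use the learning scheme for the coalition fraction $(1-e^{-\epsilon})/2$. Increase $Q$ by $\lceil\ln(1/\delta)/\epsilon_1\rceil$, so that $\Pr[Z=0]\le\delta$. Push nothing if $K<A(\ln^3M+\ln(1/\delta))$.

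Step 1 in the proof of Theorem 1 handles all runs with $Z\ge1$ and does not use the coalition size. The scheme is therefore $(\epsilon,\delta,\gamma)$-private for every $\gamma$. The proof of Theorem 2 bounds its regret by $O(T(Q+\Lambda)+\sqrt{MKT\ln M})$. □

### 4.3 Truthfulness, Individual Rationality, and Efficiency

**Theorem 5.** *If $\gamma<1-e^{-\epsilon}$, the auction scheme is $(\epsilon,0,\gamma)$-private, truthful, and individually rational. Its regret is*

$$O\bigl(T\ln^2M+(M\ln M)^{1/3}(KT)^{2/3}\bigr).$$

*For $T\ge MK^2$, this is within a factor $O(\ln^2M)$ of $Rgt^*(\epsilon,0,\gamma)$.*

*Proof.* Privacy follows from Theorem 1. A candidate has $b_a\hat\mu_a\ge P_a(u^*)$, which gives individual rationality.

For truthfulness, fix all coins, all outcomes, and the bids of the other requesters. The initial exploration and $\hat\mu_a$ do not depend on $b_a$. Let $u^\circ$ be the tick at which the clock would stop if $a$ were counted at every tick.

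- Suppose $b_a\hat\mu_a\ge P_a(u^\circ)$. The actual counts agree with these hypothetical counts up to $u^\circ$, so $u^*=u^\circ$. The candidate set, the guard's decision, and the price are the same for all such bids.
- Otherwise, $a$ exits at some tick $e\le u^\circ$. The counts agree before $e$, so the clock does not stop before $e$. Thus $a$ is not a candidate.

If $\hat\mu_a=0$, the bid has no effect. Otherwise, it only accepts or declines a fixed offer at the unit price $P_a(u^\circ)/\hat\mu_a$. Bidding $\vartheta_a$ is optimal in both cases.

For the regret, the exploration costs at most $2Mn$. With probability $1-O(M^{-2})$, the counter is accurate, the guard changes nothing, and $|\hat\mu_a-\mu_a|\le\sqrt{2\ln M/n}$ for all $a$. The candidate set $S$ then satisfies

$$K-2Q-2\Lambda-1\le|S|\le K-2Q.$$

Prices at the same tick differ by at most $1/K$. Pairing tasks of $S\setminus\mathcal M^*$ with tasks of $\mathcal M^*\setminus S$ bounds the regret per period by

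$$(K-|S|)+1+2K\sqrt{2\ln M/n}.$$

The failure event adds $O(T)$ in total. Substituting $n$ proves the bound when $M\le KT$. When $M>KT$, the bound exceeds $KT$ and is trivial. The last claim follows from Theorem 3(2). □

Both schemes use an expected number of arithmetic operations and random draws that is polynomial in $M$ and $T$.

## 5 Related Work

**Private Bandits:** Tossou and Dimitrakakis [2] studied private stochastic bandits, and Chen *et al.* [3] studied private combinatorial semi-bandits. Xu *et al.* [1] added an auction and a staleness constraint. Jointly private bandits were considered in [4], [5]. In these works, the protected unit is one period or one arriving user. We protect an entire arm from the owners of the other arms.

**Private Allocation:** Kearns *et al.* [6] introduced joint differential privacy, and Kannan *et al.* [10] introduced its marginal relaxation. Hsu *et al.* [7] developed the billboard model and a private ascending auction whose supply constraints hold with high probability. Later work treated packing [8] and online allocation [9]. Our plans use their approach of posting noisy aggregates.

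The closest works on capacity as a side channel are [11] and [12]. Angel *et al.* [11] added dummy requests to obtain approximate privacy. Chen *et al.* [12] used the randomness of a one-shot lottery to obtain pure privacy for a request. The general idea of covering a $\delta$-event by a rare random fallback is also known; see [20]. Our additions are the exact coalition threshold, the barring rule, and Lemma 1, which preserves the threshold under adaptive reallocation.

**Truthful Bandit Mechanisms:** Babaioff, Sharma, and Slivkins [17] and Devanur and Kakade [18] established a $T^{2/3}$ barrier for deterministic truthful single-slot mechanisms. Babaioff, Kleinberg, and Slivkins [21] overcame it with truthfulness in expectation. These works do not address privacy.

## 6 Discussion

First, two features of [1] can be restored. The platform reads only aggregate outcomes, so workers can still use secure aggregation. To push every task once in $D$ periods, one can reserve $\lceil M/D\rceil$ slots for a fixed round robin and run the learning scheme on the remaining slots. This adds at most $T\lceil M/D\rceil$ to the regret, and $\gamma$ is then measured against the remaining capacity.

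Second, the threat model matters. Our positive results assume that a requester sees only its own pushes and payments. Publishing the whole selection reveals at least as much as unrestricted collusion, so Theorem 4(2) then applies.

Finally, several questions remain open. We do not settle the critical case $\gamma=1-e^{-\epsilon}$. For $T<MK^2$, we have not shown that a truthful private scheme can match Theorem 2. We have not optimized constants or logarithms, and we report no experiments.

## 7 Conclusion

We determined, up to logarithmic factors and away from the critical point, the regret of hiding a requester's whole record in task push. Under pure privacy, coalitions below the fraction $1-e^{-\epsilon}$ of the capacity cost only polylogarithmically many slots per period, beyond the cost of learning. Larger coalitions force the loss of a constant fraction of the capacity. For $T\ge MK^2$, the same conclusions hold for truthful schemes.

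## Appendix

### A.1 Security Analysis

**Proof of Lemma 1.** For $y\in\mathbb R_{\ge0}^m$ and $0\le s\le m$, define

$$g_s(a)=\sum_{j>s:\ a\in F_j}y_j,\qquad G_s(y)=\sum_{a\notin E_s}\bigl(e^{g_s(a)}-1\bigr)-|C\setminus E_s|-\kappa .$$

Consider the convex program that maximizes $\sum_jy_j$ subject to $y\ge0$ and $G_s(y)\le0$ for all $s<m$. The inequality $G_m\le0$ holds automatically.

*The value of the program is at most $Y$.* Let $y$ be feasible. Put $V_s=\sum_{a\in\mathcal M}(e^{g_s(a)}-1)$ and $d=n-c-\kappa$.

Fix $s\ge1$. A task of $E_s\setminus F_s$ lies in $C$ or in $B_s$. It therefore lies in no later $F_j$, and $g_s(a)=0$. Using $G_s\le0$ and $|F_s|\ge n-|C\cap E_s|$, we obtain

$$\sum_{a\in F_s}e^{g_s(a)}=|F_s|+V_s-\sum_{a\notin E_s}\bigl(e^{g_s(a)}-1\bigr)\ge V_s+d .$$

Also,

$$V_{s-1}-V_s=(e^{y_s}-1)\sum_{a\in F_s}e^{g_s(a)}.$$

Hence $V_{s-1}+d\ge e^{y_s}(V_s+d)$. We have $V_m=0$, and $G_0\le0$ gives $V_0\le c+\kappa$. Chaining the inequalities yields $n\ge d\,e^{\sum_jy_j}$, that is, $\sum_jy_j\le Y$.

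*The multipliers give the required numbers.* The feasible set is compact, and $G_s(0)<0$ for all $s$. An optimum $y$ therefore has Karush–Kuhn–Tucker multipliers $\alpha_s\ge0$. They satisfy $\alpha_sG_s(y)=0$ and

$$\sum_{s<j}\alpha_s\sum_{a\in F_j\setminus E_s}e^{g_s(a)}\ge1,\quad\text{with equality if }y_j>0. \tag{3}$$

Define

$$\tilde\alpha_{s,a}=\begin{cases}\alpha_s,&a\in E_s,\\ 0,&a\in C\setminus E_s,\\ \alpha_se^{g_s(a)},&\text{otherwise.}\end{cases}$$

Then (a) holds, and (b) is (3). Since $g_s$ vanishes on $C$, the sum in (c) equals

$$\sum_s\sum_{a\notin E_s}\tilde\alpha_{s,a}g_s(a)-\sum_s\alpha_s\bigl(G_s(y)+\kappa\bigr)=\sum_jy_j-\kappa\sum_s\alpha_s .$$

Here we used the equality case of (3). This proves (c). Every term of the sum in (c) is nonnegative, so $\sum_s\alpha_s\le Y/\kappa$. Together with $g_s(a)\le Y$, this gives (d). □

**Proof of Theorem 1.** Part 1 follows from (2). For Part 3, each of the at most $M^2+1$ lists is nonempty with probability $M^{-4}$. Since $|S_r|+Z\le K-Q$, each round halts with probability $M^{-4}$. A union bound gives the claim.

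For Part 2, fix a coalition $C$ and inputs $x,x'$ that differ in the record of some $i\notin C$. As $K$ is large, $|C|\le\gamma K$. Fix a transcript $\omega$. Primes denote quantities under $x'$.

Let $v$ specify the halting round $\tau$, possibly $\infty$, and the sets $B_r\cap C$ for all $r$. By (P2), the view of $C$ is a function of $\omega$, $v$, and the records of $C$.

Given $Z=z$ and the lists $\mathbf L$, the probability of $v$ is

$$p(v\mid z,\mathbf L)=\mathbb I\{\text{the sets }B_r\cap C\text{ agree with }v\}\cdot\psi(|S_\tau|+z)\prod_{r<\tau}\bigl(1-\psi(|S_r|+z)\bigr). \tag{4}$$

The factor $\psi(|S_\tau|+z)$ is omitted if $\tau=\infty$. Write $p(v\mid z)$ for the average over $\mathbf L$.

For fixed $\omega$ and $\mathbf L$, the two inputs differ only in the status of $i$. Thus $|S'_r|$ and $|S_r|$ differ by at most one, and the indicator in (4) is the same.

*Step 1: runs with $Z\ge1$.* We have

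$$|S_r|+z-2\le|S_r'|+(z-1)\le|S_r|+z.$$

By (2) and (4), $p(v\mid z)\le e^{2\eta}p'(v\mid z-1)$. Therefore

$$\sum_{z=1}^Q\Pr[Z=z]\,p(v\mid z)\le e^{\epsilon_1+2\eta}\sum_{z=0}^{Q-1}\Pr[Z=z]\,p'(v\mid z). \tag{5}$$

The right side does not use $z=Q$. Steps 2–4 will show that

$$p(v\mid0)\le e^{\epsilon_1Q}\,p'(v\mid Q). \tag{6}$$

Since $\Pr[Z=Q]=e^{\epsilon_1Q}\Pr[Z=0]$, inequalities (5) and (6) bound the likelihood ratio of $v$ given $\omega$ by $e^{\epsilon_1+2\eta}$. With (P1), the total privacy loss is $\epsilon_1+3\eta=\epsilon$.

*Step 2: good extensions of the lists.* Fix $\mathbf L$ and work with the input $x$. Call round $r$ *tight* if $|S_r|\ge(1-\xi)K$.

Let $\mathbf L^+$ be obtained by appending entries to the lists, and let $S_r^+\subseteq S_r$ be the resulting sets. Call the extension *good* if it leaves every $B_r\cap C$ unchanged and $|S_r^+|\le|S_r|-Q-1$ in every tight round. We claim that a good extension satisfies

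$$p'(v\mid Q,\mathbf L^+)\ge M^{-4}\,p(v\mid0,\mathbf L). \tag{7}$$

Under $x'$, $\mathbf L^+$, and $Z=Q$, the argument of $\psi$ in round $r$ is at most $|S_r^+|+1+Q$.

- In a tight round, this is at most $|S_r|$.
- In any other round, it is at most $K-Q$, because $\xi K\ge2Q+1$. There $\psi$ takes its minimum value.

So no factor $1-\psi$ in (4) decreases. The halting factor is always at least $M^{-4}$. This proves (7).

*Step 3: good extensions are likely enough.* We show that there is a vector $\mathbf k(\mathbf L)$ of extension lengths with two properties. It has at most $J$ nonzero entries, each at most $M$. Appending that many independent uniform entries gives a good extension with probability at least

$$e^{-(\epsilon_\gamma+\eta)Q-1}. \tag{8}$$

If no round is tight, take $\mathbf k=0$. Otherwise, in each phase that has a tight round, choose a tight round whose candidate set is smallest. Call the chosen rounds $r_1<\dots<r_m$, where $m\le J$, and put $r_0=0$.

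By (P3), $|E_{r_j}\setminus B_{r_j}|\ge(1-2\xi)K$. Apply Lemma 1 to these sets with

$$n=(1-2\xi)K,\qquad c=\gamma K,\qquad\kappa=\xi K.$$

The resulting $Y$ is the one in (1), and $Y\le\epsilon$. Put $Q'=(1+4\xi)Q$.

Consider two laws for the number of copies of $a$ appended to $L_{r_s}$, for $0\le s<m$. In both, these numbers are independent Poisson variables. Under $P$, their means are $Q'\alpha_s$. Under $\tilde P$, their means are $Q'\tilde\alpha_{s,a}$. By (c), $\mathrm{KL}(\tilde P\|P)\le Q'Y$.

By (d), the total mean for any one task under $\tilde P$ is at most

$$\bar u:=\frac{Q'\epsilon e^\epsilon}{\xi K}\le\frac\xi2,$$

where the inequality holds for large $A'$. By the choice of $\beta$, we also have $\beta K\bar u\le\xi Q'$.

Under $\tilde P$, property (a) ensures that the sets $B_r\cap C$ do not change. Now let $r$ be a tight round in the phase of $r_j$. Then $E_r\supseteq E_{r_j}$ and $B_r=B_{r_j}$, so $F_j\subseteq S_r$.

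A task $a\in F_j\setminus X_r$ leaves $S_r$ if it is appended to some $L_{r_s}$ with $s<j$ and $a\notin E_{r_s}$. These events are independent across tasks. Their probabilities are $1-e^{-u_a}\ge(1-\bar u)u_a$, where

$$u_a=Q'\sum_{s<j:\ a\notin E_{r_s}}\tilde\alpha_{s,a}\le\bar u .$$

By (b), the expected number of these events is at least

$$(1-\bar u)(Q'-\beta K\bar u)\ge(1-\xi/2)(1-\xi)(1+4\xi)Q\ge(1+\xi)Q .$$

By the Chernoff bound, the probability that at most $Q$ of them occur is at most $e^{-\xi^2Q/3}\le M^{-3}$. Summing over the rounds gives at most $1/M\le\xi/2$. By Markov's inequality, more than $M$ entries are appended with probability at most $\bar u\le\xi/2$.

Let $\mathcal G$ be the event that the extension is good and has at most $M$ entries. We have shown that $\tilde P(\mathcal G)\ge1-\xi$. The data processing inequality gives

$$\tilde P(\mathcal G)\ln\frac1{P(\mathcal G)}\le\mathrm{KL}(\tilde P\|P)+\ln2 .$$

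By (1), $P(\mathcal G)$ is at least the quantity in (8). Under $P$, the appended entries are independent and uniform once the lengths are given. Hence some fixed length vector achieves (8).

*Step 4: counting.* There are at most $(1+(M^2+1)M)^J\le M^{4J}$ possible vectors $\mathbf k$.

For the length $N$ of a list, for $1\le k\le M$, and for every $n'\ge0$,

$$\Pr[N=n']\le4M^5\Pr[N=n'+k]\le M^7\Pr[N=n'+k].$$

Fix $\mathbf k$, draw $\mathbf L$, and append uniform entries according to $\mathbf k$. Call the result $\mathbf L\oplus\mathbf k$. Its law is pointwise at most $M^{7J}$ times the law of $\mathbf L$. Therefore

$$\mathbb E\,p'\bigl(v\mid Q,\mathbf L\oplus\mathbf k(\mathbf L)\bigr)\le\sum_{\mathbf k}\mathbb E\,p'(v\mid Q,\mathbf L\oplus\mathbf k)\le M^{11J}p'(v\mid Q).$$

By (7) and (8), the left side is at least $M^{-4}e^{-(\epsilon_\gamma+\eta)Q-1}p(v\mid0)$. Finally,

$$e\,M^{11J+4}\le M^{16J}\le e^{\eta Q}.$$

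Since $\epsilon_1=\epsilon_\gamma+2\eta$, this proves (6). □

### A.2 Regret Analysis

**Proof of Theorem 2.** Privacy follows from Theorem 1.

By Hoeffding's inequality and a union bound, the following hold with probability $1-O(M^{-2})$: every counter error is at most $\Lambda$, and every estimate of phase $j$ satisfies $|\hat\theta_a-\theta_a|\le w_j/4$. Assume this event.

*Invariants.* At the start of phase $j$:

- **(I1)** At most $K_0+\Lambda$ tasks have $\theta_a>h$. At least $K_0-\Lambda$ tasks have $\theta_a\ge l$.
- **(I2)** High tasks have $\theta_a>h$, and low tasks have $\theta_a<l$. Active tasks have $\theta_a\in[l-w_j,\,h+w_j]$.

Both hold initially. Every task counted in Step 5 has $\theta_a\ge p-w_j/4$, and every task with $\theta_a>p+w_j/4$ is counted. Either update therefore preserves (I1).

The intervals are nested, so old high and low labels remain correct. Step 6 assigns only correct new labels. A task that stays active lies within $w_j/2\le w_{j+1}$ of the new interval. This preserves (I2).

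*Loads.* The estimate of $|X_r\cup E_r|$ uses $\tilde N$ and at most three prefix counts, so its error is at most $4\Lambda$.

For $u=0$, the true size is at most the number of high tasks plus $m_j$. If $m_j\le K_0-\tilde N$, this is at most $K_0+\Lambda$. Otherwise $m_j=1$, and the invariants bound it by $K_0+\Lambda+1$. So $u=0$ is admissible, and the chosen $u$ gives a size of at most $K_0+10\Lambda=K-2Q$.

If $u=M$, all tasks that are not low are proposed, so the size is at least $K_0-\Lambda$. If $u<M$, then $u+1$ is inadmissible, so the size is at least $K_0+2\Lambda-1$.

By Theorem 1, the guard pushes $S=X_r\cup E_r$ in every round, except with probability $O(M^{-2})$. All failure events together add $O(T)$ to the regret.

*Regret per period.* Let $N$ be the number of high tasks. By the invariants, they lie in both $S$ and $\mathcal M^*$. Tasks in $\mathcal M^*\setminus S$ have $\theta_a\le h+w_j$. Tasks in $S\setminus\mathcal M^*$ have $\theta_a\ge l-w_j$, and there are at most $K-N$ of them. The regret of a period is thus at most

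$$(K-|S|)+3w_j(K-N).$$

Either $m_j=\lfloor\beta K\rfloor\ge\beta K/2$, or $K_0-\tilde N\le m_j+1$. In both cases, $K-N=O(m_j+Q+\Lambda)$. The regret of a period is therefore $O(Q+\Lambda+m_jw_j)$.

*Summation.* Put $w^*=\sqrt{M\ln M/(KT)}$. Phase $j$ lasts at most $2Mn_j/m_j$ periods, apart from the final extension.

- A phase with $w_j\ge w^*$ contributes $O(M\ln M/w_j)$ to the sum of the terms $m_jw_j$. These contributions form a geometric series with total $O(M\ln M/w^*)$.
- The phases with $w_j<w^*$ contribute at most $KTw^*$.
- The final extension contributes at most $T$, because $m_Jw_J\le1$.

The total regret is $O(T(Q+\Lambda)+\sqrt{MKT\ln M})$, and $Q+\Lambda=O(\ln^3M)$. □

**Proof of Theorem 3.** All bids and valuations equal one.

*Part 1.* Put $\Delta=\frac18\min\{1,\sqrt{M/(KT)}\}$. For a set $B$, let $\mathbb E_B$ refer to Bernoulli outcomes with mean $1/2+\Delta$ on $B$ and mean $1/2$ elsewhere. Let $N_a$ be the number of pushes of $a$.

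Choose $B$ uniformly with $|B|=K-1$, and choose $a$ uniformly outside $B$. The average of $\mathbb E_BN_a$ is at most $3KT/(2M)\le T/2$. The relative entropy per push of $a$ is at most $4\Delta^2$, so Pinsker's inequality gives

$$\mathbb E_{B\cup\{a\}}N_a\le\mathbb E_BN_a+T\sqrt{2\Delta^2\,\mathbb E_BN_a}.$$

By concavity, the average of the right side is at most $3T/4$. Given the set $B\cup\{a\}$, the task $a$ is uniform in it. So the $K$ best tasks receive at most $3KT/4$ pushes on average. The average regret is at least $\Delta KT/4$.

For the remaining parts, let $I_S$ be the input whose outcomes always equal one on $S$ and zero elsewhere. Let $f_a\in[0,1]$ be the fraction of periods in which $a$ is not pushed. If $|S|=K$, the regret on $I_S$ is $T\sum_{a\in S}\mathbb Ef_a$.

*Part 2.* Let $|V|=K+1$. The capacity forces $\sum_{a\in V}f_a\ge1$. Let $i\in V$ minimize $\mathbb Ef_i$ on $I_V$. Then $\sum_{a\in V\setminus\{i\}}\mathbb Ef_a\ge1/2$ on $I_V$.

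Now pass to $I_{V\setminus\{i\}}$. By privacy against each single requester, every term of this sum shrinks by a factor of at most $e^{\epsilon}$. The regret is at least $e^{-\epsilon}T/2$.

*Part 3.* We may assume $\gamma\le1$. Fix constants $q$, $\sigma\in(0,1]$, and $\lambda,\zeta>0$ such that

$$1-e^{-\epsilon}<q<\gamma,\qquad\rho:=1-\frac{q(1+\sigma)}{\gamma}>0,\qquad1-q+qe^{-\lambda}=e^{-\epsilon-\zeta}.$$

Let the worst-case regret be $RT$. Put

$$s=\Bigl\lfloor\min\Bigl\{\sigma K,\ \frac{\ln(1/(4\delta))}{\epsilon+1}\Bigr\}\Bigr\rfloor,$$

and fix a set $V$ of $K+s$ tasks. For $C\subseteq V$, let $O_C$ be the event $\sum_{a\in C}f_a\le2R$. It depends only on the view of $C$.

Suppose $|C|\le\gamma K$, and choose $S$ with $C\subseteq S\subseteq V$ and $|S|=K$. By Markov's inequality, $O_C$ has probability at least $1/2$ on $I_S$. The inputs $I_S$ and $I_V$ differ in $s$ records outside $C$. Applying privacy $s$ times and using $se^{\epsilon s}\delta\le1/4$, we get

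$$\Pr_{I_V}[O_C]\ge\tfrac14e^{-\epsilon s}.$$

Now include each task of $V$ in $C$ independently with probability $q$. By Markov's inequality, $|C|\le\gamma K$ with probability at least $\rho$. Thus $O_C$ has overall probability at least $\frac\rho4e^{-\epsilon s}$ on $I_V$.

On the other hand, every run on $I_V$ has $\sum_{a\in V}f_a\ge s$. The function $f\mapsto\ln(1-q+qe^{-\lambda f})$ is convex and vanishes at zero. It is therefore at most $-(\epsilon+\zeta)f$ on $[0,1]$. For each fixed run,

$$\Pr_C[O_C]\le e^{2\lambda R}\prod_{a\in V}\bigl(1-q+qe^{-\lambda f_a}\bigr)\le e^{2\lambda R-(\epsilon+\zeta)s}.$$

Comparing the two bounds gives $2\lambda R\ge\zeta s-\ln(4/\rho)$. For large $K$ and small $\delta$, this yields $R=\Omega(\min\{K,\ln(1/\delta)\})$. □
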